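# Budget Allocation in Multi-Task Differential Privacy Needs Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning with user-level differential privacy, each user must divide a privacy budget among her tasks. Krichene et al. (2023) describe the best task weights by a convex program on the private task-user graph. They approximate it from task sizes when users are statistically identical, and leave general graphs open. We show that on general graphs, every method built from a constant number of Gaussian-noised sums, as theirs is for ridge regression, misses the value of this program by a polynomial factor.

Suppose tasks have at most $\Delta$ users and the budget is constant. Up to logarithms, the best factor achievable in one round is $\Delta^{2/5}$. For a fixed number $r$ of adaptive rounds it lies between $\Delta^{1/(4r+1)}$ and $\Delta^{2/(4r+1)}$. The lower bounds hold for scalar mean estimation with tasks of comparable size, and allow messages of any dimension. With $n$ users and the usual privacy parameters, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for a polylogarithmic factor.

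## 1 Introduction

A user of a recommendation system supplies data to many learning tasks, one for each item she rates. User-level differential privacy limits her total influence on these tasks, so accuracy on one task is paid for on the others.

Krichene et al. (2023) formalize this as follows. A graph $\Omega\subseteq[m]\times[n]$ records which of $n$ users take part in which of $m$ tasks. Task $i$ has a set $\Omega_i$ of $n_i$ users, and user $j$ has a set $\Omega^j$ of tasks. For ridge regression in dimension $d$, the objective is

$$L(\theta)=\sum_{i=1}^m L_i(\theta_i),\qquad L_i(\theta_i)=\sum_{j\in\Omega_i}\big[(\theta_i\cdot x_{ij}-y_{ij})^2+\lambda\|\theta_i\|^2\big]. \tag{1}$$

Their algorithm multiplies the sufficient statistics of task $i$ by a weight $\omega_i$ and adds Gaussian noise. With privacy budget $\beta$ and the best weights, their bound on excess risk (their Theorem 3.8 and program (9)) is $O(\frac d\lambda\mathrm{OPT}(\Omega))$, where

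$$\mathrm{OPT}(\Omega)=\min_{\omega>0}\ \sum_{i=1}^m\frac1{n_i\omega_i^2}\quad\text{s.t.}\quad\sum_{i\in\Omega^j}\omega_i^2\le\beta\quad\forall j. \tag{2}$$

The constraints of (2) are private. The authors therefore assume that each task draws its users uniformly at random, and compute weights from the sizes $n_i$. They leave open both heterogeneous users and a private solution of (2) in general.

One might hope to handle heterogeneous users by collecting a few more noisy statistics, such as counts split by user activity or co-occurrence counts, before choosing the weights. We determine how much any such extension can achieve.

### 1.1 Contributions

1. We give an $r$-round protocol that, on every private graph, matches the risk bound given by (2) within a factor $\tilde O(1+(\sqrt\beta\Delta)^{2/(4r+1)})$, where $\Delta$ bounds the task sizes (Theorem 3.2). It needs the sizes only within a factor of two.
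2. We show that this factor is optimal for one round, even when the sizes are known exactly (Theorem 4.1).
3. Our main result is that every $r$-round protocol loses a factor $\Omega((\beta\Delta)^{1/(4r+1)}/\sqrt r)$, on instances of size polynomial in $\Delta$ (Theorem 4.2). This determines the number of rounds needed for a polylogarithmic factor (Corollary 4.3).

### 1.2 Related Work

Weights were used to bound user contributions to a single task by Epasto et al. (2020). For many tasks, Chien et al. (2021) sample each user's items using noisy counts, and Krichene et al. (2023) replace sampling by weights. Neither multi-task method is shown to compete with (2) on general graphs.

Our protocol repeatedly removes well-measured tasks from users' lists. This idea appears in private estimation of product distributions (Kamath et al., 2019) and in partition selection (Swanberg et al., 2023; Chen et al., 2025). Its geometric thresholds follow the vertex cover algorithm of Parnas and Ron (2007). What is new is the comparison with (2) and the resulting dependence on $r$.

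The lower bound borrows two ideas. Layers whose degrees grow geometrically come from the locality lower bounds of Kuhn et al. (2016). Those bounds concern algorithms that see a small neighborhood, whereas our server sees arbitrary global sums. Replacing users one at a time comes from the pan-privacy lower bounds of Cheu and Ullman (2021), where each user is read once. We nest that argument to handle users who speak in every round.

Asi et al. (2026) prove lower bounds for private selection from adaptive Gaussian aggregates by distributing the noise among the users. Our problem is solvable from such aggregates given enough rounds, so it needs an argument that is sensitive to their number. The restriction to noisy sums matters: in the shuffle model with an honest majority, two rounds already permit general secure computation (Beimel et al., 2020).

## 2 Preliminaries

### 2.1 Notation

Let $\theta^*$ minimize (1). The *risk* of an algorithm on a data set is $\mathcal R=\mathbb E L(\hat\theta)-L(\theta^*)$. Throughout, $0<\beta\le1$, $n\ge 2$ and $m,r\le n$. Logarithms are natural unless marked, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of $r\log n$. For a measure $\mu$ we write $\mu(h)=\int h\,d\mu$. All data satisfy $\|x_{ij}\|\le1$ and $|y_{ij}|\le1$.

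**Assumption 2.1.** We have $0<\lambda\le1$, $\|\theta_i^*\|\le1$ and $1\le n_i\le\Delta\le n$. The bound $\Delta$ is public, as are estimates $\bar n_i\in[n_i/2,2n_i]$.

The assumption is used only for utility. Our lower bounds use *scalar* data sets, in which $d=\lambda=1$ and every $x_{ij}=1$. With $S_i=\sum_{j\in\Omega_i}y_{ij}$, these satisfy

$$L_i(\theta_i)-L_i(\theta_i^*)=\frac{(2n_i\theta_i-S_i)^2}{2n_i}. \tag{3}$$

### 2.2 Aggregation Protocols

Let $X_j$ denote all the data of user $j$, including $\Omega^j$. An algorithm is $(\alpha,\alpha\beta)$-RDP at user level if removing one $X_j$ changes its output law by at most $\alpha\beta$ in Rényi divergence of order $\alpha$, in both directions (Mironov, 2017).

**Definition 2.2 (Aggregation protocol).** An *$r$-round protocol with budget $\beta$* draws coins $\xi$ and, for $t=1,\dots,r$, observes

$$Y_t=\sum_{j=1}^n f_{t,j}(X_j;\xi,Y_{<t})+Z_t,$$

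where the $Z_t$ are independent standard Gaussian vectors. Its output is a function of $(\xi,Y_1,\dots,Y_r)$. The maps $f_{t,j}$ are measurable, take values in any finite dimension, vanish on empty data, and satisfy

$$\sum_{t=1}^r\|f_{t,j}(X;\xi,Y_{<t})\|^2\le2\beta\qquad\text{for all }j,X,\xi,Y. \tag{4}$$

Condition (4) lets each user divide her budget among rounds adaptively, as in Feldman and Zrnic (2021). Any randomness used by the users can be included in $\xi$.

**Remark 2.3.** On scalar data, and up to a constant in the budget, the ridge regression algorithm of Krichene et al. is a one-round protocol. It uses two rounds if the sizes are first estimated with Gaussian noise. Each step of noisy gradient descent is one round. The definition does not cover other noise distributions or privacy amplification by secret subsampling.

## 3 Budget Allocation via Peeling

Algorithm 1 estimates, for each task $i$, the sum over $j\in\Omega_i$ of $\phi_{ij}=(1,\ y_{ij}x_{ij},\ x_{ij}x_{ij}^\top)$. Users spread their budget evenly over their remaining tasks. Reports are kept in separate *cells* according to the number of tasks the sender has left. Cells with many users are closed early, which frees budget for the rest.

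The parameters are

$$J=\lfloor\log_2n\rfloor+3,\qquad \nu=\sqrt{\frac{3rJ}{2\beta}},\qquad \tau=C\nu\sqrt{\log n},$$

$$\rho=\max\big\{1,(\Delta/\tau)^{2/(4r+1)}\big\},\qquad H_t=\tau\rho^{2(r-t)+1/2}.$$

**Algorithm 1 (Peeled sufficient statistics).** Group the tasks into at most $J$ classes by $\lfloor\log_2\bar n_i\rfloor$. Run the following on all classes in parallel, starting with all edges of the class *open* and all $\hat\Phi_i=0$.

1. For $t=1,\dots,r$:
   - **Report.** Each user with open edges rounds their number up to a power of two, $D$. For each open edge $(i,j)$ she sends $\phi_{ij}/(\nu\sqrt D)$ to cell $(i,D)$.
   - **Rescale.** Multiply the noisy sum of each cell by $\nu\sqrt D$. Call the result $\tilde\Phi_{i,D}$ and its first coordinate $\tilde a_{i,D}$.
   - **Close.** Close cell $(i,D)$ for this round if $D\le\rho$, or $\tau\sqrt D\ge H_t$, or $\tilde a_{i,D}\ge2H_t$. The edges just reported to it are no longer open.
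   - **Record.** For each closed cell with $\tilde a_{i,D}\ge2\tau\sqrt D$, add $\tilde\Phi_{i,D}$ to $\hat\Phi_i$.
2. Write $\hat\Phi_i=(\hat n_i,\hat b_i,\hat A_i)$. Return a minimizer $\hat\theta_i$ of $\theta^\top(\hat A_i+\lambda\hat n_iI)\theta-2\hat b_i\cdot\theta$ over $\|\theta\|\le1$.

The proofs of all results are in Appendix A.

**Theorem 3.1 (Privacy guarantee of Algorithm 1).** Algorithm 1 is an $r$-round protocol with budget $\beta$. Every such protocol is $(\alpha,\alpha\beta)$-RDP for all $\alpha>1$.

**Theorem 3.2 (Utility guarantee of Algorithm 1).** Under Assumption 2.1, on every graph $\Omega$,

$$\mathcal R=O(r^3\log^{9/2}n)\cdot\max\big\{1,(\sqrt\beta\Delta)^{2/(4r+1)}\big\}\cdot\frac d\lambda\,\mathrm{OPT}(\Omega).$$

**Remark 3.3.** The algorithm competes with the value of (2) without computing a feasible point of it.

## 4 Lower Bounds Under User Heterogeneity

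If $\Omega$ were public, users could send $\omega_iy_{ij}$ with optimal weights. By (3), one round would then give risk $\mathrm{OPT}(\Omega)/2$ on scalar data. The losses below are therefore caused by having to learn the graph.

### 4.1 One Round

Suppose a user has $K$ tasks, of which one is *special* and the others are *decoys*. Decoys are few and widely shared, so it is cheap to measure them poorly. A good allocation gives half her budget to the special task. If she cannot tell which task that is, it receives only a $1/K$ share.

**Theorem 4.1 (Lower bound for one round).** Let $\Delta$ be an integer with $\sqrt\beta\Delta\ge32$. There are $m\le n\le\Delta^2$ such that every one-round protocol with budget $\beta$ has a scalar data set, with $n_i=\Delta$ for all $i$, on which

$$\mathcal R\ge c\,(\sqrt\beta\Delta)^{2/5}\,\mathrm{OPT}(\Omega).$$

This matches Theorem 3.2 up to logarithms.

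### 4.2 Several Rounds

A second round defeats this example, because the first can count the users with many tasks and expose the decoys. We therefore use $r$ layers of decoys. The users of each layer hide within the larger population of the preceding layer. That population is adjusted to cancel their effect on all statistics of one or two tasks. We prove that a round of noisy sums can then uncover at most one layer.

**Theorem 4.2 (Lower bound for $r$ rounds).** Let $\Delta$ be an integer with $\beta r^2\le c\log\Delta$ and $(\beta\Delta)^{1/(4r+1)}\ge C\sqrt r$. There are $m\le n\le\Delta^{12}$ such that every $r$-round protocol with budget $\beta$ has a scalar data set, with $\Delta/4\le n_i\le\Delta$ for all $i$, on which

$$\mathcal R\ge\frac c{\sqrt r}\,(\beta\Delta)^{1/(4r+1)}\,\mathrm{OPT}(\Omega).$$

These data sets satisfy Assumption 2.1 with $\bar n_i=\Delta/2$, so they have essentially no task skew.

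Define the *ratio* of a protocol as the supremum of $\mathcal R/(\frac d\lambda\mathrm{OPT})$ over instances with $n$ users that satisfy Assumption 2.1. The budget $\beta=\Theta(1/\log n)$ corresponds to $(\epsilon,\delta)$-DP with constant $\epsilon$ and $\delta=n^{-\Theta(1)}$.

**Corollary 4.3 (Round complexity of budget allocation).** Let $\beta=\Theta(1/\log n)$ and let $n$ be large. For $r\le c\log n/\log\log n$, the best ratio of an $r$-round protocol is $n^{\Theta(1/r)}$. A ratio of $\log^{O(1)}n$ requires, and is achieved with, $\Theta(\log n/\log\log n)$ rounds.

## 5 Conclusion

The risk bound of the optimal task weights can be matched, up to logarithms, on every private graph. Doing so with Gaussian-noised sums takes nearly logarithmically many rounds, whatever statistics are collected.

Two questions remain for $r\ge2$. Our exponents of $\Delta$ differ by a factor of two, and the lower bound gives the protocol approximate rather than exact task sizes. All our results concern empirical risk. For population risk with identically distributed data, discarding unusual users may be much cheaper.

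## Appendix A: Proofs

### A.1 Theorem 3.1 (Privacy guarantee of Algorithm 1)

We first isolate one user, in a form that the lower bounds also use. Consider a $t$-round protocol satisfying (4), run with noise variance at least $\kappa>0$ per coordinate. Fix a user $j$ and the data of all others. Split the noise into independent Gaussians, $Z_l=Z_l'+Z_l''$ with $Z'_l\sim\mathcal N(0,\kappa I)$, and put

$$W_l=f_{l,j}+Z_l',\qquad Y_l'=\sum_{j'\ne j}f_{l,j'}+Z_l'',\qquad Y_l=W_l+Y_l'.$$

Let $Q$ be the law of $(\xi,W,Y')$ when user $j$ sends zeros. When she holds data $X$, the law has density

$$\Lambda(X)=\exp\Big(\frac1\kappa\sum_{l\le t}\big(\langle W_l,f_l\rangle-\tfrac12\|f_l\|^2\big)\Big),\qquad f_l=f_{l,j}(X;\xi,Y_{<l}),$$

with respect to $Q$. The function $\Lambda(\cdot)$ is determined by $(\xi,W_{\le t},Y'_{<t})$. In particular, it does not depend on the other users' last messages.

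**Lemma A.1.** If $\alpha\ge1$ or $\alpha\le0$, then $\mathbb E_Q\Lambda(X)^\alpha\le e^{\alpha(\alpha-1)\beta/\kappa}$. Also $\mathbb E_Q[\Lambda(X)\log\Lambda(X)]\le\beta/\kappa$.

*Proof.* Replacing each $f_l$ by $\alpha f_l$ in $\Lambda$ gives a variable of $Q$-mean one. The power $\Lambda^\alpha$ is this variable times $\exp(\alpha(\alpha-1)\sum_l\|f_l\|^2/(2\kappa))$, so (4) gives the first claim. Under the law $\Lambda\,dQ$, the mean of $\log\Lambda$ is $\mathbb E\sum_l\|f_l\|^2/(2\kappa)\le\beta/\kappa$. ∎

*Proof of Theorem 3.1.* Since $\|\phi_{ij}\|^2\le3$, a user spends at most $3/\nu^2$ per class and round. Her total is at most $3rJ/\nu^2=2\beta$. For privacy, apply Lemma A.1 with $\kappa=1$ and exponents $\alpha$ and $1-\alpha$. ∎

### A.2 Theorem 3.2 (Utility guarantee of Algorithm 1)

*Proof.* Use the norm $\|(a,b,A)\|_*=\max\{|a|,\|b\|,\|A\|_{\rm op}\}$, so that $\|\phi_{ij}\|_*\le1$. A standard Gaussian $d\times d$ matrix has operator norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. Hence, for large $C$ and with probability at least $1-n^{-6}$, the noise in every $\tilde\Phi_{i,D}$ has norm at most $\tau\sqrt{dD}$, and the noise in every $\tilde a_{i,D}$ has absolute value at most $\tau\sqrt D$. The excess loss never exceeds $5n^2$, and $\mathrm{OPT}\ge1/n$. We may therefore assume this event.

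Fix a class. Let $\omega$ solve (2), put $p_i=\omega_i^2/\beta\le1$, and let $P=\sum_i1/p_i$ over the class.

**Error of a closed cell.** Let $a$ be the true count of the cell. If it is recorded, then $a\ge\tau\sqrt D$ and its error is at most $\tau\sqrt{dD}$. Otherwise $a\le3\tau\sqrt D$ and its error is at most $a$. In both cases the squared error is at most $9d\min\{a^2,\tau^2D\}$.

**Comparison with the optimum.** Fix $t$ and $D$, and let $a_i$ be the true count of cell $(i,D)$ in round $t$. A cell left open in round $t-1$ had count below $3H_{t-1}$, there are at most $J$ cells per task, and $H_0\ge\Delta$. So $a_i\le3JH_{t-1}$.

Suppose $N$ users report at level $D$. Then $\sum_ia_i\ge ND/2$. Summing their constraints in (2) gives $\sum_ia_ip_i\le N$. By Cauchy–Schwarz,

$$\Big(\sum_i\sqrt{a_i}\Big)^2\le NP\le\frac{2P}D\sum_ia_i\le\frac{2P}D\sqrt{3JH_{t-1}}\sum_i\sqrt{a_i}.$$

It follows that

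$$D\sum_i\sqrt{a_i/H_t}\le2\sqrt{3J}\,\rho P. \tag{5}$$

We claim that

$$\sum_{i:\,(i,D)\text{ closed in round }t}\min\{a_i^2,\tau^2D\}\le2\sqrt{3J}\,\rho\tau^2P. \tag{6}$$

If $D\le\rho$, this holds because the class has at most $P$ tasks. If $\tau\sqrt D\ge H_t$, the inequality $\min\{u^2,1\}\le\sqrt u$ bounds each term by $\tau^2D\sqrt{a_i/H_t}$. In the remaining case, closed cells have $a_i\ge H_t$, which gives the same bound on each term. Thus (5) proves (6).

**Total error.** Since $H_r=\tau\sqrt\rho$, every cell closes in round $r$. So each edge belongs to exactly one closed cell. Let $\eta_i=\|\hat\Phi_i-\sum_j\phi_{ij}\|_*$. There are at most $rJ$ pairs $(t,D)$, so (6) and Cauchy–Schwarz give

$$\sum_i\eta_i^2=O(r^2J^{5/2}d\rho\tau^2P).$$

The function minimized in step 2 differs from $L_i$ by a function that is $6\eta_i$-Lipschitz on the unit ball. Therefore

$$\lambda n_i\|\hat\theta_i-\theta_i^*\|^2\le L_i(\hat\theta_i)-L_i(\theta_i^*)\le6\eta_i\|\hat\theta_i-\theta_i^*\|,$$

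and the excess loss of task $i$ is at most $36\eta_i^2/(\lambda n_i)$. Sizes within a class differ by a factor of at most 8. To finish, sum over classes and use $\sum_{i=1}^m1/(n_ip_i)=\beta\,\mathrm{OPT}$ and $1\le\tau^2\beta=O(rJ\log n)$. ∎

### A.3 Theorem 4.1 (Lower bound for one round)

Suppose a user's data are determined by a fixed object $z$ and a uniform label vector $y\in\{\pm1\}^K$. In the setting of Section A.1, define

$$\bar\Lambda(z)=\mathbb E_y\Lambda(z,y),\qquad\psi_s(z)=\frac{\mathbb E_y[y_s\Lambda(z,y)]}{\bar\Lambda(z)},\qquad h_s(z)=\bar\Lambda(z)\psi_s(z)^2.$$

Then $\psi_s(z)$ is the posterior mean of $y_s$ given $(\xi,W,Y')$ and the other users' data. Its second moment under the true law is $\mathbb E_Qh_s(z)$.

**Lemma A.2.** For every $z$, we have $\sum_{s=1}^K\mathbb E_Qh_s(z)\le2\beta/\kappa$.

*Proof.* By Pinsker's inequality and subadditivity of entropy, $\sum_s\psi_s^2$ is at most twice the KL divergence of the posterior from the uniform law. Hence $\sum_sh_s\le2\mathbb E_y[\Lambda\log\Lambda]-2\bar\Lambda\log\bar\Lambda$. Apply Lemma A.1, and note that $\mathbb E_Q[\bar\Lambda\log\bar\Lambda]\ge0$ by Jensen's inequality. ∎

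*Proof of Theorem 4.1.* Let $K=\lfloor(\sqrt\beta\Delta)^{2/5}\rfloor\ge4$ and $k=\lfloor\frac12\sqrt{K/\beta}\rfloor\ge\frac14\sqrt{K/\beta}$. Take $K^2$ special tasks and $K-1$ decoys.

For each special task, create a group of $k$ users who hold that task and all the decoys. Members of a group share one uniform label vector in $\{\pm1\}^K$, independently across groups. Each task now has at most $K^2k\le\Delta$ users. Raise its size to $\Delta$ with single-task users whose label is zero, so that $n\le2K^2\Delta\le\Delta^2$. Finally, permute the task names uniformly at random.

The weights $\omega_i^2=\beta/2$ on special tasks and $\omega_i^2=\beta/(2K)$ on decoys are feasible. Thus $\mathrm{OPT}\le4K^2/(\beta\Delta)$.

A group acts as one user with budget $k^2\beta$. Let $z$ be its set of task names, and take $\kappa=1$. With one round, $\psi_s(z)$ depends only on $(z,\xi,W_1)$. Given these, the special task is uniform in $z$. By Lemma A.2, the posterior mean of the special label therefore has second moment at most $2k^2\beta/K\le1/2$.

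Even given the permutation and the other groups' labels, any estimate of $S_i$ for a special task thus has mean squared error at least $k^2/2$. By (3), the average risk is at least

$$\frac{K^2k^2}{4\Delta}\ge\frac{K^3}{64\beta\Delta}\ge\frac K{256}\,\mathrm{OPT}.$$

Some data set attains this bound. ∎

### A.4 Theorem 4.2 (Lower bound for $r$ rounds)

**Parameters.** Set

$$K=\Big\lfloor\frac{(\beta\Delta)^{1/(4r+1)}}{4\sqrt r}\Big\rfloor,\qquad b=K(r+1),\qquad F=2b^2K^2,$$

$$M=4\Delta^{10},\qquad n=b\Delta^{11},\qquad\delta=\Delta^{-20r}.$$

By hypothesis, $K$ and $\Delta$ exceed any required absolute constant. Since $F\le8r^2K^4$,

$$F^rK\le\beta\Delta/4. \tag{7}$$

In particular $K\le\Delta^{1/5}$, $r\le\log\Delta$, $n\le\Delta^{12}$ and $\beta/K\ge1/\Delta$.

**Tasks.** Take $M$ blocks of $b$ slots each. The first slot of each block is *blank*, and $V_0$ is the set of blank slots. The other $m=(b-1)M$ slots are the tasks.

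Independently in each block, choose a uniformly random ordered list of $r$ distinct tasks, and put the $t$-th into $V_t$. The tasks in $V_1,\dots,V_r$ are the decoys. The remaining $m'=(K-1)(r+1)M$ tasks are special. Write $\sigma_{\le t}=(V_1,\dots,V_t)$ and $\sigma=\sigma_{\le r}$.

Let $v_t$ be uniform on $V_t$, and let $u_t$ be uniform on the slots outside $V_0\cup\dots\cup V_t$. Thus $u_{-1}$ is uniform on all slots.

**Users.** A user is a $K$-tuple $z$ of slots together with independent uniform labels $y\in\{\pm1\}^K$. She takes part in each task occurring in $z$, with the label at its first occurrence. Define laws on tuples as follows.

- For $0\le t<r$, the law $g_t$ picks two distinct positions uniformly. It fills them from $u_{t-1}$ and the other positions from $v_t$, all independently.
- The product law $g_r^s$ has $u_r$ at position $s$ and $v_r$ elsewhere. Put $g_r=\frac1K\sum_sg_r^s$.

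For $t\ge1$, the law $g_t$ is an average of products $\pi_1\otimes\dots\otimes\pi_K$. Expand each product around $v_{t-1}$, keeping every factor in its position:

$$\pi_1\otimes\dots\otimes\pi_K=\sum_{S\subseteq[K]}\ \bigotimes_{s\in S}(\pi_s-v_{t-1})\otimes\bigotimes_{s\notin S}v_{t-1}.$$

Keep the terms with $|S|\le2$, and let $T_t$ be the corresponding average of these truncated sums. Grouping the other terms by the three smallest elements of $S$ shows the following.

> **(∗)** The measure $g_t-T_t$ is an average of sums of $\binom K3$ products. Each product has three factors of the form $\pi_s-v_{t-1}$. Each of its other factors is $\pi_s$ or $v_{t-1}$.

Define

$$\mu_t=g_0+\sum_{l=1}^tF^{-l}(g_l-T_l)=F^{-t}g_t+\sum_{l=0}^{t-1}F^{-l}\big(g_l-T_{l+1}/F\big). \tag{8}$$

The measure $\mu_t$ depends only on $\sigma_{\le t}$. The hard data set consists of $n$ users whose tuples are drawn independently from $\mu_r$.

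**Lemma A.3 (Properties of the instance).** Each $\mu_t$ is a probability measure, and $\mu_r\ge F^{-r}g_r$. With probability at least $0.9$, all sizes lie in $[\Delta/4,\Delta]$. In that case $\mathrm{OPT}\le32m'/(\beta\Delta)$.

*Proof.* Fix $l<r$. The measure $v_l$ and every factor $\pi_s$ of $g_{l+1}$ are pointwise at most $b\,u_{l-1}$. Hence so is $|\pi_s-v_l|$. For any pair $S'\supseteq S$, the term of $T_{l+1}$ indexed by $S$ is therefore bounded in absolute value by $b^2$ times the product with $u_{l-1}$ on $S'$ and $v_l$ elsewhere. A pair has four subsets, so

$$|T_{l+1}|\le4b^2\tbinom K2g_l\le Fg_l.$$

The second form of (8) now gives $\mu_t\ge F^{-t}g_t\ge0$. By (∗), each $g_l-T_l$ has total mass zero, so $\mu_t$ has mass one.

By (∗) again, $\mu_r$ and $g_0$ have the same marginals on every pair of positions. Bonferroni's inequalities show that a given task occurs in a tuple with probability between $2/(bM)-1/(bM)^2$ and $2/(bM)$. Given $\sigma$, each $n_i$ is thus binomial with mean in $[0.49\Delta,0.5\Delta]$. Chernoff's bound and a union bound give the claim on sizes.

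The support of $\mu_r$ lies in the union of the supports of the $g_t$, so every user has at most two special tasks. Hence $\omega_i^2=\beta/4$ on special tasks and $\omega_i^2=\beta/(2K)$ on decoys is feasible. Its cost is at most

$$\frac4{\beta\Delta}(4m'+2KrM)\le\frac{32m'}{\beta\Delta}.\qquad∎$$

**Lemma A.4 (A fixed test misses the deeper layers).** Fix a function $h$ from tuples to $[0,\Delta]$.

(a) For $1\le t\le l\le r$, we have $\Pr\big(|\mu_l(h)-\mu_t(h)|>\Delta^{-13}\mid\sigma_{\le t-1}\big)\le\delta$.

(b) For every $s$, we have $\Pr\big(|g_r^s(h)-u_{r-1}^{\otimes K}(h)|>\Delta^{-3}\mid\sigma_{\le r-1}\big)\le\delta$.

*Proof.* Condition on $\sigma_{\le t-1}$, with $t=r$ in part (b). The blocks remain independent. For $t'\ge t$, each of $u_{t'}$ and $v_{t'}$ is an average over blocks of a probability measure on that block. This block measure has mean equal to the block measure of $u_{t-1}$. So the difference of any two among these measures and $u_{t-1}$ is *centered*: it is an average of block measures with mean zero and total variation norm at most 2.

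Consider a product of $K$ factors, of which $a$ are centered and the others are among these probability measures. Let $G$ be the integral of $h$ against it. Let $q$ be the least even integer with $q\ge\log(1/\delta)$, so $q=O(\log^2\Delta)$.

Expanding every factor over blocks writes $\mathbb EG^q$ as an average over $qK$ independent uniform block indices. Call the $aq$ indices from centered factors *marked*. Each term has absolute value at most $(2^a\Delta)^q$. Its expectation is zero if some marked index differs from all the other indices.

Reveal the unmarked indices first and then the marked ones. If no marked index is unique, at least $aq/2$ marked indices repeat an earlier index. This has probability at most $2^{aq}(qK/M)^{aq/2}$. Hence

$$\|G\|_q\le\Delta\,(16qK/M)^{a/2}.$$

For (a), use (8) and (∗) with $a=3$:

$$\|\mu_l(h)-\mu_t(h)\|_q\le rK^3\Delta(16qK/M)^{3/2}=O(\Delta^{-13.1}\log^4\Delta).$$

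For (b), replace one factor at a time. This gives $K$ products with $a=1$, and a total $q$-norm of $O(\Delta^{-3.7}\log\Delta)$. In both cases, Markov's inequality shows that the variable exceeds $e$ times its $q$-norm with probability at most $e^{-q}\le\delta$. ∎

We next extend this to tests chosen by a protocol. For $0\le t\le r$, a *$t$-experiment* proceeds as follows.

1. Draw $\sigma$.
2. Draw at most $n$ users independently. User $j$ has uniform labels and a tuple from $\mu_{l_j}$, for a fixed $l_j\in\{t,\dots,r\}$.
3. Run any $t$-round protocol satisfying (4), with independent coins and noise variance at least $t/(2r)$.

Call an event $A$ in $(\sigma,\xi,Y)$ *$t$-rare* if, for every fixed value of $(\xi,Y)$, its probability over $\sigma$ given $\sigma_{\le t}$ is at most $\delta$.

Let $\tilde\Lambda$ be the likelihood ratio $\Lambda$ clipped to $[1/\Delta,\Delta]$. For $a\ge0$ we have $|\Lambda-\tilde\Lambda|\le\Delta^{-a}(\Lambda^{1+a}+\Lambda^{-a})$. Take $a=22r$. For $\kappa\ge1/(2r)$, Lemma A.1 and $\beta r^2\le c\log\Delta$ give

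$$\mathbb E_Q|\Lambda(X)-\tilde\Lambda(X)|\le2\Delta^{-22r}e^{1012\beta r^3}\le\delta\qquad\text{for every }X. \tag{9}$$

From now on, $Q$ also includes the draw of $\sigma$ and of the other users. Lemma A.2 and (9) hold conditionally on these.

**Lemma A.5 (One layer per round).** In any $t$-experiment, a $t$-rare event has probability at most $\Delta^{14t}\delta$.

*Proof.* We use induction on $t$. For $t=0$ the claim holds because $\xi$ is independent of $\sigma$.

Let $t\ge1$ and let $A$ be $t$-rare. Let $P_j$ be its probability after the laws of the first $j$ users are changed to $\mu_t$. Once all have been changed, $(\xi,Y)$ is independent of $\sigma$ given $\sigma_{\le t}$, so $A$ has probability at most $\delta$.

To compare $P_{j-1}$ with $P_j$, isolate user $j$ with $\kappa=1/(2r)$. The law $Q$ is the same in the two cases. Put $h(z)=\mathbb E_y\tilde\Lambda(z,y)\in[1/\Delta,\Delta]$. By (9),

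$$P_{j-1}\le\mathbb E_Q[\mu_{l_j}(h)\mathbf 1_A]+\delta,\qquad\mathbb E_Q[\mu_t(h)\mathbf 1_A]\le P_j+\delta.$$

The function $h$ is determined by $(\xi,W,Y'_{<t})$. Under $Q$, the vectors $W$ are independent noise and can be drawn in advance. Thus $Y'_{<t}$ is the transcript of a $(t-1)$-experiment on the other users, with coins $(\xi,W)$ and noise variance at least $(t-1)/(2r)$.

By Lemma A.4(a), the event $B=\{|\mu_{l_j}(h)-\mu_t(h)|>\Delta^{-13}\}$ is $(t-1)$-rare in that experiment. The induction hypothesis gives $Q(B)\le\Delta^{14(t-1)}\delta$.

Outside $B$ we have $\mu_{l_j}(h)\le(1+1/n)\mu_t(h)$, because $h\ge1/\Delta$ and $n\le\Delta^{12}$. On $B$ we use $h\le\Delta$. Therefore

$$P_{j-1}\le(1+1/n)P_j+3\delta+\Delta^{14t-13}\delta.$$

Iterating over at most $n$ users gives

$$P_0\le e\delta\,(1+3n+n\Delta^{14t-13})\le\Delta^{14t}\delta.\qquad∎$$

Return to the hard data set. Since $\mu_r\ge F^{-r}g_r$, we can generate it by declaring each user *critical* with probability $F^{-r}$. A critical user $j$ draws a uniform position $s_j$ and then a tuple from $g_r^{s_j}$. Every other user draws from the normalized remainder $\mu_r-F^{-r}g_r$. A critical user has exactly one special task, at position $s_j$. Let $\varepsilon_j$ be her label on it.

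Let $\mathcal H$ consist of $\sigma$, all tuples, the set of critical users and their positions. It determines $\Omega$ and is independent of the labels. Isolate a critical user $j$ with $\kappa=1/2$. Let $\chi_j$ be the mean of $\varepsilon_j$ given $\mathcal H$, $(\xi,W,Y')$ and the labels of all other users.

**Lemma A.6 (The special task receives a $1/K$ share).** We have $\mathbb E[\chi_j^2\mid j\text{ critical}]\le5\beta/K$.

*Proof.* In the notation of Section A.3, $\chi_j=\psi_{s_j}(z_j)$. So the quantity to bound is $\frac1K\sum_s\mathbb E_Q\,g_r^s(h_s)$.

Since $h_s\le\bar\Lambda$, inequality (9) shows that replacing $h_s$ by $\min\{h_s,\Delta\}$ costs at most $\delta$. As in Lemma A.5, this truncated function is determined under $Q$ by the coins and transcript of an $(r-1)$-experiment. By Lemmas A.4(b) and A.5, its integrals under $g_r^s$ and $u_{r-1}^{\otimes K}$ differ by more than $\Delta^{-3}$ with probability at most $\Delta^{14(r-1)}\delta\le\Delta^{-20}$. Hence

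$$\mathbb E_Q\,g_r^s(h_s)\le\mathbb E_Q\,u_{r-1}^{\otimes K}(h_s)+2\Delta^{-3}.$$

The measure on the right does not depend on $s$. Averaging over $s$ and applying Lemma A.2 gives $4\beta/K+2\Delta^{-3}\le5\beta/K$. ∎

The last lemma is a correlation argument of the kind used in reconstruction and fingerprinting proofs.

**Lemma A.7 (Unpredictable signs have an unpredictable sum).** Let $\varepsilon_1,\dots,\varepsilon_k$ be random signs and $\mathcal G$ a $\sigma$-field. Put $\zeta_j=\mathbb E[\varepsilon_j\mid\mathcal G,(\varepsilon_{j'})_{j'\ne j}]$. If $\sum_j\mathbb E\zeta_j^2\le\gamma k$ with $0<\gamma\le1/4$, then

$$\mathbb E\,\mathrm{Var}\Big(\sum_j\varepsilon_j\Bigm|\mathcal G\Big)\ge\min\Big\{\frac k2,\frac1{16\gamma}\Big\}.$$

*Proof.* Let $R=\sum_j\varepsilon_j-\mathbb E[\sum_j\varepsilon_j\mid\mathcal G]$. The variable $R-\varepsilon_j$ is determined by $\mathcal G$ and the other signs. So

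$$\mathbb E[R\varepsilon_j]=1+\mathbb E[(R-\varepsilon_j)\zeta_j]=1-\mathbb E\zeta_j^2+\mathbb E[R\zeta_j].$$

Summing over $j$ and applying Cauchy–Schwarz gives $\mathbb ER^2\ge k\big(1-\gamma-\sqrt{\gamma\,\mathbb ER^2}\big)$. If $\mathbb ER^2\le1/(16\gamma)$, the right side is at least $k/2$. ∎

*Proof of Theorem 4.2.* For a special task $i$, let $k_i$ be its number of critical users, and let $\Psi_i$ be the sum of $\mathbb E[\chi_j^2\mid\mathcal H]$ over those users. Given $\sigma$, the count $k_i$ is binomial with mean

$$k=\frac{nF^{-r}}{m'}\ge\frac{\Delta}{4F^r}\ge\frac K\beta,$$

where the last step is (7). By Lemma A.6, $\mathbb E\sum_i\Psi_i\le5m'k\beta/K$.

Call $i$ *good* if $k_i\ge k/2$ and $\Psi_i\le40k\beta/K$. By the inequalities of Chebyshev and Markov, each condition fails for at most $m'/8$ special tasks in expectation. So with probability at least $1/2$, at least $m'/2$ special tasks are good. Fix a value of $\mathcal H$ for which this holds together with the conclusion of Lemma A.3. The graph is now fixed.

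Let $\mathcal G$ be generated by $\xi$, $Y$ and the labels of the noncritical users. It determines $\hat\theta$ and the noncritical part of every $S_i$. Apply Lemma A.7 to the critical labels of a good task. Since $\chi_j$ conditions on more than $\zeta_j$ does, Jensen's inequality lets us take $\gamma=80\beta/K\le1/4$. Hence

$$\mathbb E(2n_i\hat\theta_i-S_i)^2\ge\min\Big\{\frac k4,\frac K{1280\beta}\Big\}=\frac K{1280\beta}.$$

By (3) and Lemma A.3, the risk averaged over the labels is at least

$$\frac{m'}2\cdot\frac1{2\Delta}\cdot\frac K{1280\beta}\ge\frac K{163840}\,\mathrm{OPT}(\Omega).$$

Some choice of labels attains this bound. ∎

### A.5 Corollary 4.3 (Round complexity of budget allocation)

*Proof.* Since $\Delta\le n$, Theorem 3.2 gives the ratio $O(r^3\log^{9/2}n)\,n^{1/(2r)}$. This is $n^{O(1/r)}$ in the stated range, and polylogarithmic at $r=\lceil\log n/\log\log n\rceil$.

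For the lower bound, apply Theorem 4.2 with $\Delta=\lfloor n^{1/12}\rfloor$, and add users without data to reach $n$. For large $n$ we have $\beta\Delta\ge n^{1/13}$, and $\beta r^2=o(\log\Delta)$ throughout the range. If the constant in the corollary is small enough, the other hypothesis also holds, and the ratio is at least $n^{1/(100r)}$.

Finally, fix $A\ge1$. The bound $n^{1/(100r)}$ exceeds $\log^An$ whenever $r<\log n/(100A\log\log n)$. A ratio of $\log^An$ therefore needs $\Omega(\log n/\log\log n)$ rounds. ∎
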